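\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{result}[theorem]{Result}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\vol}{vol}

\title{The optimal evolution time for learning quantum Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much evolution time it takes to learn a Hamiltonian that is an unknown linear combination of known, possibly non-commuting, terms.

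\textbf{Arbitrary terms.} The optimal mean squared error after total evolution time $T$ is $(1+o(1))\lambda/T^2$, where $\lambda$ is the first Dirichlet eigenvalue of the convex body formed by the expectation values of the terms. For a general $n$-qubit Hamiltonian and error $\eps$ in normalized Frobenius norm, the optimal time is asymptotically $(3\pi/\sqrt{125})\,4^n/\eps$.

\textbf{Local terms.} For every set of $k$-local Pauli terms, the optimal time is $\Theta_k(\sqrt\Lambda/\eps)$. Here $\Lambda$ is the least sum of squared loads when each term is assigned to one of its qubits. This gives $\Theta(n^{3/2}/\eps)$ for quantum Ising Hamiltonians and $\Theta_k(n^{k-1/2}/\eps)$ for $k$-local ones.

\textbf{Time reversal.} Backward evolution saves only a constant factor in learning all coefficients of such a model. In contrast, learning just the local fields of an Ising Hamiltonian takes time $\Theta(n/\eps)$ without it and $\Theta(\sqrt n/\eps)$ with it. No set of coefficients of a local Hamiltonian has a larger gap.
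\end{abstract}

\section{Introduction}

Bluhm, Caro, Escudero Guti\'errez, Oufkir and Rouz\'e \cite{BCEOR25} showed that a quantum Ising (that is, $2$-local) Hamiltonian can be certified to accuracy $\eps$ with total evolution time $\widetilde O(1/\eps)$. This was later sharpened to $O(1/\eps)$ and extended to every constant locality \cite{BCE26}. The matching lower bound already holds for one unknown coefficient. For certification, then, many local terms cost no more than one.

The situation for learning from the dynamics is different, because the unknown coefficients compete for the same evolution time. Many algorithms reach the Heisenberg scaling $1/\eps$ \cite{HTFS23,BLMT24,MFPT24,ST26}. The factor in front of $1/\eps$, which carries all the dependence on the model, is much less well understood. In this work we identify that factor exactly for every linear model, and we evaluate it up to constants for every local Pauli model.

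The answer depends only on the set of possible expectation values of the terms. This set is implicit in both halves of \cite{BCEOR25}. Its interior points label the Gibbs states of the model, and for local Pauli terms the Bonami Lemma shows that it contains a ball whose radius does not depend on the number of qubits.

\subsection{Results and Technical Overview}

An \emph{ansatz} is a list $P_1,\dots,P_m$ of linearly independent traceless Hermitian matrices on $n$ qubits. The unknown Hamiltonian is $H_\theta=\sum_a\theta_aP_a$. A protocol interleaves queries to $e^{-itH_\theta}$, $t\geq0$, with arbitrary operations on the system and on ancillas, and outputs an estimate $\hat\theta$. When the $P_a$ are Pauli strings, $\norm{\theta-\hat\theta}_2$ is the normalized Frobenius distance between $H_\theta$ and $H_{\hat\theta}$. The \emph{marginal body} of the ansatz is the convex set
\[
K=\{(\Tr[\rho P_1],\dots,\Tr[\rho P_m]):\ \rho\text{ is a state}\}\subset\R^m .
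\]
We write $\lambda(K)$ for the smallest eigenvalue of $-\Delta$ on $K$ with zero boundary values.

\subsubsection{Learning an arbitrary ansatz}

Our first result is an exact Heisenberg limit (Theorem~\ref{thm:exact} states it for an arbitrary seminorm).

\begin{result}\label{res:exact}
Fix an ansatz, and let $\theta$ range over a bounded set with non-empty interior. The optimal worst-case value of $\E\norm{\theta-\hat\theta}_2^2$ with total evolution time $T$ is $(1+o(1))\lambda(K)/T^2$ as $T\to\infty$. A single experiment without feedback achieves this.
\end{result}

Thus non-commutativity matters only through the shape of $K$. For one qubit in an unknown field, $K$ is the Bloch ball and $\lambda(K)=\pi^2$. We also evaluate $\lambda(K)$ for Hamiltonians without any structure (Theorem~\ref{thm:general}), for which the optimal time was recently determined nearly tightly in \cite{HLSZY26}.

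\begin{result}\label{res:general}
As $\eps\to0$, the optimal time for learning a traceless $n$-qubit Hamiltonian to root-mean-square error $\eps$ in normalized Frobenius norm is asymptotic to $c_n4^n/\eps$, where $c_n\to3\pi/\sqrt{125}\approx0.843$.
\end{result}

The closest precursors of Result~\ref{res:exact} come from metrology. For $m=1$ it is the $\pi$-corrected Heisenberg limit of G\'orecki, Demkowicz-Dobrza\'nski, Wiseman and Berry \cite{GDWB20}. G\'orecki and Demkowicz-Dobrza\'nski reduced the estimation of several commuting terms to a particle in a box \cite{GD22a,GD22b}. Dirichlet problems also govern the estimation of a completely unknown unitary, through representation theory \cite{Kah07,YYM25}. A single linear function of non-commuting terms is treated in \cite{AMB25}. To our knowledge, no exact formula was known for a general ansatz.

Our lower bound extends the band-limiting argument of \cite{GDWB20}. Every amplitude of a protocol is an entire function of $\theta$, and its growth in the imaginary direction $y$ is at most $e^{T\lambda_{\max}(H_y)}$. Now $\lambda_{\max}(H_y)$ is the support function of $K$. By the Paley--Wiener theorem, the amplitude only contains frequencies in $TK$, whether or not the terms commute.

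The upper bound uses all these frequencies at once. For $p$ in the interior of $K$, let $|\sigma_p\rangle$ purify the Gibbs state with expectation values $p$. We prepare $\int\varphi(p)|p\rangle|\sigma_p\rangle\,dp$ and freeze the second register by the Zeno effect \cite{FP02}, in the spirit of Hamiltonian reshaping \cite{HTFS23}. The evolution then only multiplies $\varphi(p)$ by $e^{-iT\ip p\theta}$, and a Fourier transform reveals $\theta$. The mean squared error is $\int\norm{\nabla\varphi}_2^2/T^2$.

\subsubsection{Learning local Hamiltonians}

Let $S$ be a set of non-identity Pauli strings. Assign each string to one of the qubits on which it acts, and let $\ell_i$ be the number of strings assigned to qubit $i$. We define
\[
\Lambda(S)=\min_{\text{assignments}}\ \sum_{i=1}^n\ell_i^2 .
\]
This number determines the cost of learning (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

\begin{result}\label{res:local}
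Let $S$ be any set of $k$-local Pauli strings, with unknown coefficients in $[-1,1]$, and let $\eps$ be below an absolute constant. The optimal time for learning the Hamiltonian to error $\eps$ in normalized Frobenius norm, with probability $2/3$, is $\Theta_k(\sqrt{\Lambda(S)}/\eps)$.
\end{result}

For an Ising Hamiltonian on a $\Delta$-regular graph this is $\Theta(\Delta\sqrt n/\eps)$. On a connected planar graph it is $\Theta(\sqrt n/\eps)$, whatever the degrees. For all $k$-local Hamiltonians it is $\Theta_k(n^{k-1/2}/\eps)$, and if the error is measured coefficient by coefficient we obtain $\widetilde\Theta_k(n^{(k-1)/2}/\eps)$ (Corollary~\ref{cor:full}). The best earlier bounds that we know of for this class are the upper bound $\widetilde O_k(n^k/\eps)$ in Frobenius norm \cite{MFPT24} and lower bounds of the form $n^{\Omega(k)}$ \cite{CLS25}.

The algorithm freezes the system in a mixture of product states in which each qubit is responsible for its own $\ell_i$ terms. The energy of this state is a function of $m$ control variables, and its gradient is approximately $\theta$. We read out the gradient by Fourier sampling, as in Jordan's algorithm \cite{Jor05}. Different qubits disturb each other, but a sign symmetry makes the disturbances orthogonal. Each round therefore reduces the error by a constant factor, and no logarithm is lost. The lower bound compares the volume of $K$ with the ground-state energy of a random Hamiltonian, separately at each scale of the loads.

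\subsubsection{The role of time reversal}

Backward evolution is known to speed up the testing of general Hamiltonians \cite{ELZ26,ACCGL26}, while the certification of local Hamiltonians does not need it \cite{BCEOR25,BCE26}. The lower bound in Result~\ref{res:local} also holds when it is allowed. One might conclude that locality makes time reversal useless. This is false even for commuting $2$-local terms (Theorem~\ref{thm:reversal}).

\begin{result}\label{res:reversal}
Let $H=\sum_ih_iZ_i+\sum_{i<j}J_{ij}Z_iZ_j$ with unknown coefficients in $[-1,1]$. Learning $h$ to small Euclidean error $\eps$ takes time $\Theta(n/\eps)$ with forward evolution and $\Theta(\sqrt n/\eps)$ with time reversal. For any set of coefficients of a $k$-local Hamiltonian, the ratio of the two times is $O_k(\sqrt n)$.
\end{result}

When $J$ is not of interest, what matters are the slices of $K$ on which the two-point functions are fixed. These slices are small because covariance matrices are positive semidefinite. Janzing, Wocjan and Beth used a similar positivity to bound the cost of reversing a known Hamiltonian by single-spin pulses \cite{JWB02}.

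\subsection{Discussion and Outlook}

Our results concern total evolution time. The protocols use ancillas and fast entangling control, and we do not optimize the number of queries or bound the number of gates. We see three natural questions.
\begin{enumerate}
\item Can the time $O_k(\sqrt{\Lambda(S)}/\eps)$ be reached for every $S$ with single-qubit control and no ancillas?
\item For Ising Hamiltonians on the complete graph, does $\lambda(K)/n^3$ converge, and to what?
\item How much forward evolution is needed to test whether an Ising Hamiltonian is supported on a given graph? The couplings on the graph then play the role of $J$ in Result~\ref{res:reversal}, but our lower bound does not apply to decision problems.
\end{enumerate}

\section{Preliminaries}

A Pauli string is $k$-local if it acts non-trivially on at most $k$ qubits. For a Hermitian matrix $H$ on $n$ qubits we write $\norm H_q=(\Tr|H|^q/2^n)^{1/q}$, so that $\norm H_2$ is the normalized Frobenius norm. For vectors, $\norm\cdot_2$ is the Euclidean norm. A compact convex set $C\subset\R^d$ has support function $h_C(y)=\max_{p\in C}\ip py$ and Gaussian width $\omega(C)=\E\,h_C(g)$, where $g$ is a standard Gaussian vector.

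\subsection{Hamiltonians and access via time evolution}

The marginal body satisfies $h_K(y)=\lambda_{\max}(H_y)$. This is positive for $y\ne0$, so $0$ is an interior point of $K$. Each interior point $p$ is the vector of expectation values of a unique state of the form $\sigma_p=e^{-H_y}/\Tr e^{-H_y}$, and $\sigma_p$ is continuous in $p$ \cite{Wic63}.

A protocol makes a bounded, but arbitrarily large, number of queries. Between queries it may apply any measurement with countably many outcomes to the system and a separable ancilla space. Later operations and query times may depend on earlier outcomes. The protocol \emph{has time $T$} if the query times add up to at most $T$ on every branch. After purification, a branch $z$ with output $\hat\theta_z$ has probability $\norm{\psi_z(\theta)}^2$, where
\begin{equation}\label{eq:branch}
\psi_z(\theta)=M_Ne^{-it_NH_\theta}\cdots M_1e^{-it_1H_\theta}M_0\psi_0
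\end{equation}
and the $M_j$ are contractions that do not depend on $\theta$. A protocol \emph{with time reversal} may use negative times, at cost $|t_j|$. Unless we say so, time reversal is not allowed.

Our algorithms use registers with state space $L^2(\R^m)$, and real outcomes are understood to be rounded to an arbitrarily fine grid. For bounded $\theta$ the states that they prepare lie in a compact set. The registers can therefore be truncated to finite dimension with arbitrarily small error.

\subsection{Fourier analysis and convexity}

Let $\F\varphi(\xi)=(2\pi)^{-m/2}\int e^{-i\ip p\xi}\varphi(p)\,dp$. A function $f$ has \emph{spectrum in $C$} if $f=\F\varphi$ for some $\varphi\in L^2(\R^m)$ that vanishes outside $C$. A random vector is \emph{$C$-limited} if it has a density $\sum_j|f_j|^2$, with countably many $f_j$ that all have spectrum in $C$.

\emph{Fourier sampling} a register in the state $\chi$ returns $y\in\R^m$ with density $|\F\chi(-y)|^2$. By Plancherel's identity,
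\begin{equation}\label{eq:sampling}
\E\norm{y-a}_2^2=\int\norm{(i\nabla-a)\chi}_2^2\qquad\text{for all }a\in\R^m.
\end{equation}

\begin{fact}[Paley--Wiener, {\cite[Theorem 7.3.1]{Hor90}}]\label{fact:PW}
Let $C\subset\R^m$ be compact and convex. A function $f\in L^2(\R^m)$ has spectrum in $C$ if and only if it extends to an entire function with $|f(\theta+iy)|\le Ae^{h_C(y)}$ for some constant $A$.
\end{fact}

\begin{fact}[Urysohn, see \cite{AGM15}]\label{fact:Ury}
A compact convex set $C\subset\R^d$ satisfies $\vol(C)\le v_d\,(\omega(C)/\E\norm g_2)^d$, where $v_d$ is the volume of the unit ball.
\end{fact}

\begin{fact}[{\cite[Theorem 4.1.1]{Tro15}}]\label{fact:series}
For Pauli strings $P_1,\dots,P_d$ on $N\geq1$ qubits and independent standard Gaussians $g_a$, we have $\E\norm{\sum_ag_aP_a}_{\op}\le\sqrt{2d\ln2^{N+1}}\le2\sqrt{dN}$.
\end{fact}

\subsection{Bonami Lemma}

We use the quantum Bonami Lemma \cite[Corollary 8.9]{MO10} in the form $\norm H_4\le2^k\norm H_2$ for $k$-local $H$.

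\begin{lemma}\label{lem:ball}
The marginal body of a set of $k$-local Pauli strings contains the ball of radius $r_k=4^{-k}/2$ around $0$.
\end{lemma}
\begin{proof}
Let $H=H_y\neq0$. As $H$ is traceless, $\lambda_{\max}(H)\ge\norm H_1/2$. H\"older's inequality gives $\norm H_1\ge\norm H_2^3/\norm H_4^2\ge4^{-k}\norm H_2$. Hence $h_K(y)\ge r_k\norm y_2$.
\end{proof}

\section{Learning an arbitrary ansatz}

\subsection{The exact limit}

We first describe the errors that a protocol can have.

\begin{lemma}\label{lem:limited}
Let $W$ be compact and convex, and let $w$ be a unit vector of $L^2(\R^m)$ with spectrum in $W$. Draw $\theta$ with density $|w|^2$ and run a protocol of time $T$. Then $\theta-\hat\theta$ is $(TK+W)$-limited. With time reversal, the same holds for $K^\pm=\operatorname{conv}(K\cup-K)$ in place of $K$.
\end{lemma}
\begin{proof}
The vector \eqref{eq:branch} is entire in $\theta$. If $v(t)=e^{-itH_{\theta+iy}}v(0)$, then
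\[
\tfrac d{dt}\norm{v(t)}^2=2\langle v(t)|H_y|v(t)\rangle\le2h_K(y)\norm{v(t)}^2 .
\]
Since $h_K\ge0$, this gives $\norm{\psi_z(\theta+iy)}\le e^{Th_K(y)}$. With time reversal we use $\norm{H_y}_{\op}=h_{K^\pm}(y)$ instead.

For $b$ in an orthonormal basis, let $f_{z,b}(\theta)=w(\theta)\langle b|\psi_z(\theta)\rangle$. This function is square integrable and entire, and it is bounded by a multiple of $e^{h_W(y)+Th_K(y)}$. By Fact~\ref{fact:PW} it has spectrum in $TK+W$, and so do its translates. The density of $\theta-\hat\theta$ at $\xi$ is $\sum_{z,b}|f_{z,b}(\xi+\hat\theta_z)|^2$.
\end{proof}

Next, we show that forward evolution can write an average energy into a phase.

\begin{lemma}[Freezing]\label{lem:freeze}
Let $u\mapsto\sigma_u$ be a continuous family of states on an open set $U\subset\R^m$, and let $\varphi\in L^2(U)$ be a unit vector. With $2N$ queries of total time $T$ to a Hamiltonian $H$, one can prepare
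\[
\chi(u)=e^{-iT\Tr[\sigma_uH]}\varphi(u)
\]
up to trace distance $T^2\norm H_{\op}^2/(4N)$.
\end{lemma}
\begin{proof}
Let $|\sigma_u\rangle=(\sqrt{\sigma_u}\otimes I)\sum_x|x\rangle|x\rangle$, and define the isometry $(V\varphi)(u)=\varphi(u)|\sigma_u\rangle$. Let $H$ act on the first half of $|\sigma_u\rangle$. Then $V^\dagger HV$ is multiplication by $\Tr[\sigma_uH]$.

Put $R=2VV^\dagger-I$ and $\bar H=(H+RHR)/2$. We have $\bar HV=V(V^\dagger HV)$, so $e^{-iT\bar H}V\varphi=V\chi$. For $\tau=T/(2N)$, the first-order Trotter bound gives
\[
\norm{(Re^{-i\tau H}Re^{-i\tau H})^N-e^{-iT\bar H}}_{\op}\le\tfrac12N\tau^2\norm{[H,RHR]}_{\op}\le\frac{T^2\norm H^2_{\op}}{4N}.
\]
We apply this product to $V\varphi$ and then undo $V$.
\end{proof}

We call a run of an algorithm \emph{ideal} if $\chi$ is prepared exactly. For bounded $\theta$ and large $N$, the actual output is arbitrarily close to the ideal one in total variation.

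\begin{algorithm}[H]
\caption{Learning an arbitrary ansatz}\label{alg:exact}
\begin{algorithmic}[1]
\Require Time $T$ and a unit vector $\varphi\in L^2(K)$
\State Prepare $e^{-iT\ip p\theta}\varphi(p)$ by applying Lemma~\ref{lem:freeze} to the Gibbs states $\sigma_p$.
\State Fourier sample to obtain $y$.
\State \Return $\hat\theta=y/T$
\end{algorithmic}
\end{algorithm}

Fix a seminorm $\norm\cdot_*$ on $\R^m$. Let $\mathcal R(\Theta,T)$ be the infimum of $\sup_{\theta\in\Theta}\E\norm{\theta-\hat\theta}_*^2$ over protocols of time $T$, and let
\[
\En(C)=\inf\Big\{\int\norm\xi_*^2\,|f(\xi)|^2d\xi:\ \int|f|^2=1,\ f\text{ has spectrum in }C\Big\}.
\]
Note that $\En(sC)=\En(C)/s^2$. For the Euclidean norm the integral equals $\int\norm{\nabla\varphi}_2^2$, where $f=\F\varphi$, so in that case $\En(K)=\lambda(K)$.

\begin{theorem}\label{thm:exact}
For every ansatz, every seminorm, every bounded $\Theta\subset\R^m$ and every $T>0$, we have $\mathcal R(\Theta,T)\le\En(K)/T^2$. If $\Theta$ has non-empty interior, then
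\[
\lim_{T\to\infty}T^2\,\mathcal R(\Theta,T)=\En(K).
\]
\end{theorem}
\begin{proof}
Fix $\theta_0\in\Theta$, in the interior if there is one, and let $B=\sup_{\theta\in\Theta}\norm{\theta-\theta_0}_*$. To \emph{clip} an output means to replace it by $\theta_0$ whenever $\norm{\hat\theta-\theta_0}_*>2B$. For $\theta\in\Theta$, clipping never increases the error, and it leaves an error of at most $3B$.

\textbf{Upper bound.} In an ideal run of Algorithm~\ref{alg:exact}, $y$ has density $|\F\varphi(T\theta-y)|^2$. So $T(\theta-\hat\theta)$ has density $|\F\varphi|^2$, whatever $\theta$ is. We choose $\varphi$ nearly optimal for $\En(K)$ and clip the output. The loss is then bounded, so the Trotter error contributes arbitrarily little.

\textbf{Lower bound.} Fix $\delta>0$. Since $\delta K$ has non-empty interior, there is a Schwartz function $v$ of unit norm with spectrum in $\delta K$. Then $w(\theta)=T^{m/2}v(T(\theta-\theta_0))$ has spectrum in $\delta TK$. Take any protocol of time $T$, clip its output, and draw $\theta$ from $|w|^2$. By Lemma~\ref{lem:limited} the error is $(1+\delta)TK$-limited, so
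\[
\E\norm{\theta-\hat\theta}_*^2\ge\frac{\En(K)}{(1+\delta)^2T^2}.
\]
The event $\theta\notin\Theta$ contributes at most $\E[(2B+\norm{\theta-\theta_0}_*)^2\,\mathbf 1_{\theta\notin\Theta}]$. This bound does not depend on the protocol. It is $o(T^{-2})$, because $v$ is Schwartz and $\theta_0$ is an interior point. Hence $\liminf T^2\mathcal R(\Theta,T)\ge\En(K)/(1+\delta)^2$, and we let $\delta\to0$.
\end{proof}

We record a consequence of the Bonami Lemma for later use.

\begin{corollary}\label{cor:subset}
Let the ansatz consist of $k$-local Pauli strings, and let $A$ be any $d$ of them. For a suitable $\varphi$, an ideal run of Algorithm~\ref{alg:exact} has $\E(\theta_P-\hat\theta_P)^2\le4\pi^216^kd/T^2$ for every $P\in A$.
\end{corollary}
\begin{proof}
Let $a=r_k/(2\sqrt d)$. Take $\varphi$ proportional to $\prod_{P\in A}\cos(\pi p_P/(2a))$ on $[-a,a]^A$, times any function of the other coordinates that is supported in the ball of radius $r_k/2$. By Lemma~\ref{lem:ball}, $\varphi$ is supported in $K$. Finally, $T^2\,\E(\theta_P-\hat\theta_P)^2=\int|\partial_P\varphi|^2=\pi^2/(4a^2)$.
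\end{proof}

\subsection{Hamiltonians without structure}

Result~\ref{res:general} follows from Theorem~\ref{thm:exact} and the next computation. The device of trading a linear constraint for an Airy operator was used for commuting phases in \cite{GD22a}.

\begin{theorem}\label{thm:general}
If the ansatz consists of all non-identity Pauli strings, then $\lambda(K)=(9\pi^2/125+o(1))\,16^n$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Let $D=2^n$ and $\lambda=\lambda(K)$. Write a Hermitian matrix as $X=tI+\sum_Pp_PP$. It is positive semidefinite exactly when $t\ge0$ and $p\in tK$. Let $E_0$ be the lowest eigenvalue of $-\Delta_{t,p}+2\lambda t$ on this cone, with zero boundary values. We compute $E_0$ in two ways.

The slice at height $t$ has Dirichlet eigenvalue $\lambda/t^2$, so $E_0\ge\min_{t>0}(\lambda/t^2+2\lambda t)=3\lambda$. For an upper bound, multiply the first eigenfunction of $K$ by that of the interval $[1,1+\delta]$. The product is supported in the cone, so $E_0\le\lambda+\pi^2/\delta^2+2\lambda(1+\delta)$. With $\delta=\lambda^{-1/3}$ we get
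\begin{equation}\label{eq:cone}
3\lambda\le E_0\le3\lambda+12\lambda^{2/3}.
\end{equation}

The lowest eigenfunction is positive and unique, hence invariant under unitary conjugation. On invariant functions, multiplication by the Vandermonde determinant of the eigenvalues $x_1,\dots,x_D$ turns the Hilbert--Schmidt Laplacian into $\sum_i\partial_{x_i}^2$ acting on antisymmetric functions \cite{BIPZ78}. Our $\Delta_{t,p}$ is $D$ times the Hilbert--Schmidt Laplacian, and $t=\sum_ix_i/D$. So $E_0$ is the sum of the $D$ lowest Dirichlet eigenvalues of $-D\partial_x^2+2\lambda x/D$ on $(0,\infty)$. That is,
\[
E_0=D^{-1/3}(2\lambda)^{2/3}\sum_{j=1}^D|a_j|=\big(\tfrac35(3\pi)^{2/3}+o(1)\big)D^{4/3}\lambda^{2/3},
\]
where $a_j\sim-(3\pi j/2)^{2/3}$ are the zeros of the Airy function. Comparing with \eqref{eq:cone} gives $\lambda^{1/3}=(\tfrac15(3\pi)^{2/3}+o(1))D^{4/3}$.
\end{proof}

\section{Learning local Hamiltonians}

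In this section $S$ is a set of $m$ non-identity $k$-local Pauli strings, and $\theta\in[-1,1]^S$. We fix an assignment whose loads $\ell_i$ attain $\Lambda=\Lambda(S)$, and write $\ell_{\max}=\max_i\ell_i$.

\subsection{The algorithm}

Let $\mathcal I=[n]\times\{X,Y,Z\}$, and identify a Pauli string with the set $e\subset\mathcal I$ of its non-identity factors. Let $j(e)\in e$ be the factor on the qubit to which $e$ is assigned, and let $S_j=\{e\in S:j(e)=j\}$. Then $\sum_j|S_j|^2\le\Lambda$.

For $x\in\{\pm1\}^{\mathcal I}$ we write $x_e=\prod_{j\in e}x_j$. Given $u\in\R^S$, define
\[
r_j(x,u)=\sum_{e\in S_j}u_e\,x_{e\setminus j},\qquad b_j(x,u)=x_j+\sin r_j(x,u).
\]
Consider the product state in which qubit $i$ has Bloch vector $(b_{i,X},b_{i,Y},b_{i,Z})/4$. This is a valid state because $|b_j|\le2$. Let $\sigma_u$ be its average over uniform $x$. In terms of the rescaled coefficients $\vartheta_e=4^{-|e|}\theta_e$,
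\[
\Tr[\sigma_uH_\theta]=G_\vartheta(u):=\sum_{e\in S}\vartheta_e\,q_e(u),\qquad q_e(u)=\E_x\prod_{j\in e}b_j(x,u).
\]
Finally, let $u$ have independent centered Gaussian coordinates with
\[
\E u_e^2=s^2/|S_{j(e)}|,\qquad s^2=1/(2k^34^k),
\]
and let $\varphi$ be the square root of the density of $u$. Then
\begin{equation}\label{eq:kinetic}
\int\norm{\nabla\varphi}_2^2=\sum_{e\in S}\frac{|S_{j(e)}|}{4s^2}\le\frac{k^34^k\Lambda}2 .
\end{equation}

\begin{lemma}\label{lem:gradient}
For every $v\in\R^S$, we have $\E_u\norm{\nabla G_v(u)-v}_2^2\le\norm v_2^2/8$.
\end{lemma}
\begin{proof}
Let $Q_e(u)=q_e(u)-u_e$, so that $\nabla G_v-v=\sum_ev_e\nabla Q_e$. We show that the $\nabla Q_e$ are orthogonal and small.

A sign vector $y\in\{\pm1\}^{\mathcal I}$ acts on $\R^S$ by $(y\cdot u)_e=y_eu_e$. This action is orthogonal and preserves the law of $u$. Writing $yx$ for the entrywise product, we have $r_j(yx,y\cdot u)=y_jr_j(x,u)$. The sine is odd, so $b_j$ satisfies the same identity, and hence $Q_e(y\cdot u)=y_eQ_e(u)$. It follows that $\E\ip{\nabla Q_e}{\nabla Q_{e'}}$ is unchanged when multiplied by $y_ey_{e'}$. It therefore vanishes for $e\ne e'$.

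Now fix $e$, and let $e'\in S_j$. If $j\notin e$, then $\partial Q_e/\partial u_{e'}=0$. If $j\in e$, then $\E_x[x_{e'\setminus j}x_{e\setminus j}]=\mathbf 1_{e=e'}$, so
\[
\frac{\partial Q_e}{\partial u_{e'}}=\E_x\big[x_{e'\setminus j}\,F_j\big],\qquad F_j=\cos(r_j)\prod_{i\in e\setminus j}b_i-x_{e\setminus j}.
\]
For fixed $j$, the functions $x_{e'\setminus j}$ with $e'\in S_j$ are orthonormal. Bessel's inequality gives $\norm{\nabla Q_e}_2^2\le\sum_{j\in e}\E_xF_j^2$.

We have $|\cos r_j-1|\le|r_j|$ and $|b_i-x_i|\le|r_i|$, and every factor has modulus at most $2$. Replacing the factors one at a time shows that $|F_j|\le2^{k-1}\sum_{i\in e}|r_i|$. Since $\E_{u,x}r_i^2\le s^2$, we conclude that $\E\norm{\nabla Q_e}_2^2\le k^34^{k-1}s^2=1/8$.
\end{proof}

\begin{algorithm}[H]
\caption{Learning a local Hamiltonian}\label{alg:local}
\begin{algorithmic}[1]
\Require $\eps\in(0,1]$
\State Set $T=9k^{3/2}8^k\sqrt\Lambda/\eps$, $L=\lceil\log_8(20\cdot16^km/\eps^2)\rceil$ and $\hat\vartheta=0$.
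\For{$t=T/2^L,\,T/2^{L-1},\dots,T/2$}
\State Prepare $e^{-itG_\vartheta(u)}\varphi(u)$ with Lemma~\ref{lem:freeze}, up to trace distance $1/(10L)$.
\State Multiply by the known phase $e^{itG_{\hat\vartheta}(u)}$.
\State Fourier sample to obtain $y$, and replace $\hat\vartheta$ by $\hat\vartheta+y/t$.
\EndFor
\State \Return $\hat\theta$, where $\hat\theta_e=4^{|e|}\hat\vartheta_e$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $\theta\in[-1,1]^S$, Algorithm~\ref{alg:local} returns $\hat\theta$ with $\norm{\theta-\hat\theta}_2\le\eps$ with probability at least $2/3$. It uses total evolution time at most $9k^{3/2}8^k\sqrt\Lambda/\eps$, makes $O(k+\log(m/\eps))$ experiments, and makes $\operatorname{poly}(m,2^k,1/\eps)$ queries.
\end{theorem}
\begin{proof}
\textbf{Correctness analysis.} Consider an ideal round that starts with the error $v=\vartheta-\hat\vartheta$. The sampled state is $\chi=e^{-itG_v}\varphi$, and
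\[
(i\nabla-tv)\chi=e^{-itG_v}\big(i\nabla\varphi+t(\nabla G_v-v)\varphi\big).
\]
Inside the bracket, the first term is imaginary and the second is real. By \eqref{eq:sampling}, \eqref{eq:kinetic} and Lemma~\ref{lem:gradient}, the new error satisfies
\[
\E\norm{v-y/t}_2^2\le\frac{k^34^k\Lambda}{2t^2}+\frac{\norm v_2^2}8 .
\]
The initial squared error is at most $m$. After all rounds,
\[
\E\norm{\vartheta-\hat\vartheta}_2^2\le\frac{k^34^k\Lambda}{2T^2}\sum_{l\ge1}\frac{4^l}{8^{l-1}}+\frac m{8^L}=\frac{4k^34^k\Lambda}{T^2}+\frac m{8^L}.
\]
Multiplying by $16^k$ gives $\E\norm{\theta-\hat\theta}_2^2\le(4/81+1/20)\eps^2<\eps^2/10$. So an ideal run fails with probability at most $1/10$, and the errors in Step 3 add at most $1/10$.

\textbf{Complexity analysis.} There are $L$ experiments, and their times add up to less than $T$. Since $\norm{H_\theta}_{\op}\le m$, each of them makes $O(Lm^2T^2)$ queries.
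\end{proof}

\subsection{The lower bound}

We need a version of Lemma~\ref{lem:limited} for parameters in the cube, and a bound on how concentrated a $C$-limited vector can be.

\begin{lemma}\label{lem:cube}
Split the coordinates into blocks of sizes $m_t$. Let $W$ be the product of centered Euclidean balls of radii $\rho_t$ in these blocks, and assume $\sum_tm_t/\rho_t^2\le1/250$. Suppose that a protocol of time $T$ achieves $\norm{\theta-\hat\theta}_*\le\eps$ with probability at least $2/3$ for every $\theta\in[-1,1]^m$. Then some $(TK+W)$-limited vector $\xi$ satisfies $\Pr[\norm\xi_*\le\eps]\ge0.66$. With time reversal, the same holds for $K^\pm$.
\end{lemma}
\begin{proof}
Let $w_0(\theta)=\prod_a\cos(\pi\theta_a/2)$ on the cube and $w_0=0$ elsewhere. This is a unit vector. Write $w_0=\F\varphi_0$. Under $|\varphi_0|^2$ each coordinate has second moment $\int|\partial_aw_0|^2=\pi^2/4$, so $W$ has mass at least $0.99$ by Markov's inequality.

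Let $w$ be the normalization of $\F(\mathbf 1_W\varphi_0)$. Then $|\ip w{w_0}|^2\ge0.99$, so by Cauchy--Schwarz $|w|^2$ gives mass at least $0.99$ to the cube. Now apply Lemma~\ref{lem:limited}.
\end{proof}

\begin{lemma}\label{lem:smallball}
Let $C\subset\R^d\times\R^{m-d}$ be compact and convex, and suppose that every non-empty slice $C_z=\{p:(p,z)\in C\}$ has Gaussian width at most $\omega$. If $(\xi',\xi'')$ is $C$-limited, then
\[
\Pr[\norm{\xi'}_2\le\eps]\le\big(4\eps\omega/d^{3/2}\big)^d .
\]
\end{lemma}
\begin{proof}
Let the density be $\sum_j|\F\varphi_j|^2$. By Plancherel's identity in the last $m-d$ variables and Cauchy--Schwarz, the density of $\xi'$ is
\[
(2\pi)^{-d}\sum_j\int\Big|\int_{C_z}e^{-i\ip p{\xi'}}\varphi_j(p,z)\,dp\Big|^2dz\le(2\pi)^{-d}\sup_z\vol(C_z).
\]
We multiply by $v_d\eps^d$ and apply Fact~\ref{fact:Ury}. As $v_d\le(2\pi e/d)^{d/2}$ and $\E\norm g_2\ge\sqrt{d/2}$, the result is at most $(\sqrt2\,e\,\eps\omega/d^{3/2})^d$.
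\end{proof}

\begin{theorem}\label{thm:lower}
Let $\eps\le10^{-5}\sqrt{\Lambda/\ell_{\max}}$, which holds in particular if $\eps\le10^{-5}$. Any protocol that achieves $\norm{\theta-\hat\theta}_2\le\eps$ with probability at least $2/3$ for every $\theta\in[-1,1]^S$ needs time more than $\sqrt\Lambda/(320\eps)$, even with time reversal.
\end{theorem}
\begin{proof}
Suppose that time $T=\sqrt\Lambda/(320\eps)$ suffices. Note that $T^2\ge1000\,\ell_{\max}$.

\textbf{Splitting by load.} For $t\ge0$, let $S^{(t)}$ be the set of terms assigned to qubits with $2^t\le\ell_i<2^{t+1}$. Put $m_t=|S^{(t)}|$ and $N_t=|\{i:\ell_i\ge2^{t-1}\}|$. We only consider those $t$ with $m_t>0$.

If a term assigned to qubit $i$ also acts on qubit $i'$, then $\ell_{i'}\ge\ell_i-1$, since otherwise moving it would decrease $\sum_i\ell_i^2$. So for $t\ge1$, the terms of $S^{(t)}$ together act on at most $N_t$ qubits. By Fact~\ref{fact:series}, the projection of $K^\pm$ to these coordinates has Gaussian width at most $2\sqrt{m_tN_t}$. The same bound holds for $t=0$, where the width is at most $m_0$ and $m_0\le N_0$.

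We also have $\sum_t2^tm_t\ge\Lambda/2$ and $\sum_t4^tN_t\le\sum_i\frac43(2\ell_i)^2=16\Lambda/3$. By Cauchy--Schwarz,
\begin{equation}\label{eq:layers}
\sum_t\frac{m_t^2}{N_t}\ge\frac{(\sum_t2^tm_t)^2}{\sum_t4^tN_t}\ge\frac{3\Lambda}{64}.
\end{equation}

\textbf{The error in one block.} Apply Lemma~\ref{lem:cube} to the blocks $S^{(t)}$ with $\rho_t=T\sqrt{N_t}$. Its hypothesis holds because $m_t\le2^{t+1}N_t$, which gives $\sum_tm_t/\rho_t^2\le4\ell_{\max}/T^2\le1/250$. We obtain a $(TK^\pm+W)$-limited vector $\xi$ with $\Pr[\norm\xi_2\le\eps]\ge0.66$.

The projection of $TK^\pm+W$ to block $t$ has width at most $3T\sqrt{m_tN_t}$, and it contains every slice in that block. Let $\xi_t$ be the corresponding part of $\xi$, and put $\eps_t=m_t/(48T\sqrt{N_t})$. Lemma~\ref{lem:smallball} gives $\Pr[\norm{\xi_t}_2\le\eps_t]\le1/4$.

\textbf{Adding up the blocks.} Let $\Sigma=\sum_t\eps_t^2$. The sum of $\eps_t^2$ over the blocks with $\norm{\xi_t}_2\le\eps_t$ has mean at most $\Sigma/4$. So it is smaller than $\Sigma/2$ with probability at least $1/2$. In that case, by \eqref{eq:layers},
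\[
\norm\xi_2^2>\frac\Sigma2\ge\frac{\Lambda}{98304\,T^2}>\eps^2 .
\]
This contradicts $\Pr[\norm\xi_2\le\eps]\ge0.66$.
\end{proof}

\begin{corollary}\label{cor:full}
Let $S$ consist of all non-identity $k$-local Pauli strings on $n\geq\max\{k,2\}$ qubits, and let $\eps$ be below a constant depending on $k$. The optimal time for Euclidean error $\eps$ is $\Theta_k(n^{k-1/2}/\eps)$. The optimal time for error $\eps$ in every coefficient is $\Omega_k(n^{(k-1)/2}/\eps)$ and $O_k(n^{(k-1)/2}\log(n)/\eps)$.
\end{corollary}
\begin{proof}
We have $m=\Theta_k(n^k)$, $\ell_{\max}=O_k(n^{k-1})$ and $m^2/n\le\Lambda\le n\ell_{\max}^2$. So $\Lambda=\Theta_k(n^{2k-1})$, which gives the first claim. Error $\eps$ in every coefficient implies Euclidean error $\eps\sqrt m$. Since $\Lambda/\ell_{\max}=\Omega_k(m)$, Theorem~\ref{thm:lower} applies and gives the second lower bound.

For the upper bound, we clip the output of Algorithm~\ref{alg:local} and let its Trotter error tend to zero. Theorem~\ref{thm:exact} then shows that $\lambda(K)=O_k(\Lambda)$. The first eigenfunction of $K$ is invariant under qubit permutations and single-qubit Clifford gates. These act transitively, up to signs, on the $\Theta_k(n^k)$ strings of weight $k$. With this eigenfunction, an ideal run of Algorithm~\ref{alg:exact} has mean squared error $O_k(n^{k-1}/T^2)$ in each of their coefficients. Corollary~\ref{cor:subset} gives the same bound for the $O_k(n^{k-1})$ other strings. Coordinatewise medians of $O_k(\log n)$ runs finish the proof.
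\end{proof}

\section{Learning with and without time reversal}

We now ask for only some of the coefficients, while the others remain unknown. All coefficients lie in $[-1,1]$, the error is Euclidean, and the success probability is $2/3$.

\begin{theorem}\label{thm:reversal}
Let $\eps\le10^{-5}$.
\begin{enumerate}
\item Any $d$ prescribed coefficients of a $k$-local Hamiltonian can be learned to error $\eps$ with forward evolution time $O(4^kd/\eps)$. Time $d/(320\sqrt n\,\eps)$ is necessary, even with time reversal.
\item For $H=\sum_ih_iZ_i+\sum_{i<j}J_{ij}Z_iZ_j$, learning $h$ to error $\eps$ needs forward evolution time more than $n/(24\eps)$. With time reversal, time $O(\sqrt n/\eps)$ suffices.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{General bounds.} The upper bound in the first part follows from Corollary~\ref{cor:subset} and Markov's inequality. For the lower bound, set the other coefficients to zero and apply Theorem~\ref{thm:lower}, using $\Lambda\ge d^2/n$.

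\textbf{Fields with time reversal.} Conjugation by $X^{\otimes n}$ negates $h$ and preserves $J$, so
\[
e^{-itH/2}\,X^{\otimes n}e^{itH/2}X^{\otimes n}=e^{-it\sum_ih_iZ_i}.
\]
We can therefore query the ansatz $Z_1,\dots,Z_n$ at no extra cost. Its marginal body is $[-1,1]^n$, with eigenvalue $n\pi^2/4$. Theorem~\ref{thm:exact} and Markov's inequality give the claim.

\textbf{Fields with forward evolution.} Suppose that time $T=n/(24\eps)$ suffices. The ansatz has $m\le n^2$ terms and $T\ge16n$. So Lemma~\ref{lem:cube} applies with a single block, with $W$ the ball of radius $T$, and with the seminorm $\norm{(h,J)}_*=\norm h_2$. We bound the width of a slice of $TK+W$ in which the coupling coordinates have a fixed value $z$.

For a state $\rho$, let $\mu_i=\Tr[\rho Z_i]$ and $M_{ij}=\Tr[\rho Z_iZ_j]$, so that $M_{ii}=1$. The variance of $\sum_ig_iZ_i$ is non-negative, which means that
\[
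\ip g\mu^2\le g^{\mathsf T}Mg\qquad\text{for all }g\in\R^n .
\]
Every point of the slice has the form $T\mu+a$ with $\norm a_2\le T$, for a state that satisfies $\norm{T(M_{ij})_{i<j}-z}_2\le T$. Fix one such state, with matrix $M^0$. For any other, $\sum_{i,j}(M_{ij}-M^0_{ij})^2\le8$, so $\norm{M-M^0}_{\op}\le3$. The support function of the slice at $g$ is therefore at most
\[
T\sqrt{g^{\mathsf T}M^0g+3\norm g_2^2}+T\norm g_2 .
\]
As $\Tr M^0=n$, Jensen's inequality shows that the slice has Gaussian width at most $3T\sqrt n$. By Lemma~\ref{lem:smallball}, every $(TK+W)$-limited vector $\xi$ satisfies
\[
\Pr[\norm\xi_*\le\eps]\le(12\eps T/n)^n\le1/2 .
\]
This contradicts Lemma~\ref{lem:cube}.
\end{proof}

\end{document}
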